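# Distribution of the susceptibility and of the pseudo-critical temperature in the Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Ising Sherrington–Kirkpatrick model with Gaussian couplings and zero field. We find the limiting sample-to-sample law of its spin glass susceptibility in the paramagnetic phase, across the critical window, and on the glass side up to $\beta-1\le N^{-1/4-c}$. We then determine the law of the pseudo-critical inverse temperature, defined as the first $\beta$ at which the susceptibility reaches a level $\ell$. For levels $\ell\sim sN^{1/3}$, where Gaussian and Tracy–Widom laws have been proposed, it is neither. It is an explicit functional of the Airy point process, whose left and right tails have logarithms asymptotic to $-\frac23t^3$ and $-t^4\log t/(6s^2)$. The law is Gaussian for $1+c\le\ell\ll N^{1/3}$, and has infinite variance for $N^{1/3}\ll\ell\le N^{2/5-c}$. In the paramagnetic phase the fluctuations are those of an eigenvalue statistic with both a double and a simple pole.

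## I. Introduction

A finite spin glass has no sharp transition, and each sample crosses over at its own temperature. Two laws have been proposed for this pseudo-critical temperature in the Sherrington–Kirkpatrick (SK) model, Tracy–Widom and Gaussian [2–4].

Akemann, Villamaina and Vivo [1] observed that the question is governed by the distribution of the spin glass susceptibility, which was unknown even in the paramagnetic phase. They replaced the susceptibility by the linear statistic $N^{-1}\sum_j(\beta+\beta^{-1}-\lambda_j)^{-2}$ of the coupling eigenvalues and studied the associated singular-potential matrix model. Here we determine both distributions for the Ising model itself, in the ranges stated in Section II C.

The closest earlier work is that of Du and Huang. They compared the Ising and spherical models through a reweighted second moment [5], and found the law of the overlap, hence of the susceptibility, at exactly $\beta=1$ [6]. They also predicted its form at other points of the critical window. Cheng, Liu, Shao and Xu [7] extended the comparison of partition functions to $\beta-1\ll N^{-1/4}$, and Pei [8] transferred the law at $\beta=1$ to other couplings. For the spherical model at fixed low temperature, Landon and Sosoe [9] found the variable $\Xi$ used below. At fixed $\beta<1$, the $1/N$ correction to the mean susceptibility is known [10], as is the resolvent approximation of the correlation matrix [11,12].

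We use the comparison method of [5,6]. The present problem requires it to be uniform in $\beta$, and to resolve fluctuations whose relative size is as small as $1/N$. It also requires a monotonicity property of the spherical model and the tails of the limiting law.

The paper is organized as follows. Section II states the results. Section III treats the spherical model by saddle point and loop equations. Section IV passes to Ising spins. Section V computes the tails, and Section VI concludes. An eigenvalue counting estimate is proved in the Appendix.

## II. The susceptibility problem and main results

### A. General setting

Let $W$ be an $N\times N$ GOE matrix, with variance $1/N$ off the diagonal and $2/N$ on it. For $\sigma\in\{\pm1\}^N$ put $H=\frac12\sigma^TW\sigma$ and $Z=2^{-N}\sum_\sigma e^{\beta H}$. The Gibbs average $\langle\cdot\rangle$ does not depend on the diagonal of $W$. With $M=\langle\sigma\sigma^T\rangle$ and the overlap $R=\sigma\cdot\sigma'/N$, define

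$$\chi(\beta)=\frac1N\operatorname{Tr}M^2=N\langle R^2\rangle,\qquad \beta_\ell=\inf\{\beta\ge0:\chi(\beta)\ge\ell\}.$$

The susceptibility of [1] corresponds to $\beta^2\chi$. Threshold rules of this kind were used in the simulations [3,4]. The choice $\ell=C\,\mathbb E\chi(1)$ gives $\ell\sim sN^{1/3}$ with $0<s<\infty$ [5,6]. We write

$$v=\beta^2,\qquad \chi_0=\frac1{1-v},\qquad b=N^{1/3}(\beta-1).$$

### B. The limiting random matrix objects

Let $\lambda_1>\dots>\lambda_N$ be the eigenvalues of $W$, and set $\xi_j=N^{2/3}(2-\lambda_j)$ and $d_j=\xi_j-\xi_1$. We use the same letters for the $N=\infty$ limit, the reflected Airy$_1$ point process.

For summands behaving as $1/\xi_j+O(\xi_j^{-2})$, the symbol $\sum'$ denotes a regularized sum. At finite $N$ it is the sum minus $N^{1/3}$. At $N=\infty$ it is the limit, as $y\to\infty$, of the sum over $\xi_j\le y$ minus $2\sqrt y/\pi$. Put

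$$\Xi={\sum_{j\ge2}}'\frac1{d_j},\qquad \mathcal W_b(z)=\frac{e^{(b-\Xi)z/2}}{\sqrt z}\prod_{j\ge2}\frac{e^{z/(2d_j)}}{\sqrt{1+z/d_j}},$$

$$m_j(b)=\frac{\int\mathcal W_b(z)(z+d_j)^{-1}dz}{\int\mathcal W_b(z)\,dz},\qquad S(b)=\sum_{j\ge1}m_j(b)^2,\tag{1}$$

with integrals along $\operatorname{Re}z=1$. We will show that at $N=\infty$ the function $S$ is almost surely analytic and increases strictly from $0$ to $\infty$. Define $B_s$ by $S(B_s)=s$.

### C. Main results

In these statements $S$, $\Xi$ and $B_s$ refer to $N=\infty$, the arrow $\Rightarrow$ is convergence in law, and $c>0$ is arbitrary and fixed.

**Theorem 1 (susceptibility).**

(a) If $\beta\ge c$ and $b\to-\infty$, then
$$\frac{N(1-v)^4(\chi-\chi_0)+v(1+v)}{2v\sqrt{1+2v}}\Rightarrow\mathrm N(0,1).$$

(b) The process $b\mapsto N^{-1/3}\chi(1+bN^{-1/3})$ converges in law to $S$, for uniform convergence on compact sets.

(c) If $b\to+\infty$ and $\beta-1\le N^{-1/4-c}$, then $(b^2-N^{-1/3}\chi)/(2b)\Rightarrow\Xi$.

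**Theorem 2 (pseudo-critical temperature).**

(a) If $1+c\le\ell=o(N^{1/3})$ and $v_\ell=1-1/\ell$, then
$$\frac{N\ell^{-2}(\beta_\ell^2-v_\ell)-v_\ell(1+v_\ell)}{2v_\ell\sqrt{1+2v_\ell}}\Rightarrow\mathrm N(0,1).$$

(b) If $N^{-1/3}\ell\to s\in(0,\infty)$, then $N^{1/3}(\beta_\ell-1)\Rightarrow B_s$.

(c) If $N^{-1/3}\ell\to\infty$ and $\ell\le N^{2/5-c}$, then $N^{1/3}\big(\beta_\ell-1-\sqrt{\ell/N}\big)\Rightarrow\Xi$.

**Theorem 3 (tails).** For every fixed $s>0$, as $t\to\infty$,
$$\log\mathbb P(B_s<-t)\sim-\frac23t^3,\qquad \log\mathbb P(B_s>t)\sim-\frac{t^4\log t}{6s^2}.$$
Moreover $\liminf_{t\to\infty}t^2\,\mathbb P(\Xi>t)>0$.

Both tails of $B_s$ are lighter than Gaussian, whereas every Tracy–Widom law has a tail with exponent $3/2$. Thus no affine image of $B_s$ or of $\Xi$ is Gaussian or Tracy–Widom.

## III. The spherical model: saddle point and loop equation

Write $W=O\Lambda O^T$, with $O$ Haar distributed and independent of $\Lambda$, and let $u=O^T\sigma$. The spherical model has partition function $Z_{\rm sp}=\mathbb E_OZ$. Its Gibbs measure has weight $e^{\beta u^T\Lambda u/2}$ on $|u|^2=N$. Put
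$$G_j=\langle u_j^2\rangle_{\rm sp},\qquad G=\operatorname{diag}(G_j),\qquad \chi_{\rm sp}=N^{-1}\operatorname{Tr}G^2.$$

The variables $y_j=\sqrt\beta N^{-1/3}u_j$ have weight $e^{-\sum d_jy_j^2/2}$ on $\sum y_j^2=N^{1/3}+b$. Laplace inversion gives the exact identities
$$\langle y_j^2\rangle_{\rm sp}=m_j(b),\qquad \chi_{\rm sp}=\beta^{-2}N^{1/3}S(b).\tag{2}$$

### A. Input from random matrix theory

We use the following known facts [13,14].

**(R1)** The limiting point process is simple. As $x\to\infty$, $\log\mathbb P(\xi_1\le-x)\sim-\frac23x^{3/2}$ and $\mathbb P(\xi_2>x)\le e^{-cx^3}$. The last bound holds because $-\xi_2$ is a multiple of the GSE Tracy–Widom variable.

**(R2)** Superpose independent GOE spectra of sizes $N$ and $N+1$ with the same entry variance. The even-numbered points form a GUE spectrum. In particular, at $N=\infty$, for every interval $I$,
$$\mathbb P(\#I\ge k)^2\le\mathbb P_2(\#I\ge k),\tag{3}$$
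where $\mathbb P_2$ is the reflected determinantal Airy process. For large $x$, the latter has on average at most $e^{-\frac43x^{3/2}}$ points below $-x$. This number also bounds $\mathbb P(\xi_2\le-x)$.

Let $\mathcal N(x)=\#\{j:\xi_j\le x\}$, and let $\bar{\mathcal N}(x)$ be its semicircle approximation, equal to $\frac2{3\pi}x_+^{3/2}$ at $N=\infty$. The Appendix shows that
$$|\mathcal N(x)-\bar{\mathcal N}(x)|\le A+x_+^{1/4}\ \text{ for all }x,\qquad \sup_{N\le\infty}\mathbb Ee^{\theta A}<\infty\ \text{ for all }\theta>0.\tag{4}$$
If $x\ge1$ and $\xi_1\ge-(1-\delta)x$, integration by parts gives
$$\Big|\int(x+\xi)^{-p}\,d(\mathcal N-\bar{\mathcal N})\Big|\le C_{p,\delta}(A+x^{1/4})x^{-p},\qquad p\ge1.\tag{5}$$
Estimate (4) also makes the tails of the regularized sums uniformly small. These sums therefore exist at $N=\infty$ and converge jointly with the points.

The event
$$\mathcal G=\{A\le L,\ |\xi_1|\le L,\ d_2\ge1/L,\ \|W\|\le2.1\}$$
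has probability arbitrarily close to one when $L$ and then $N$ are large. On it, $d_j\asymp j^{2/3}$ for $j\ge2$, and $\Xi=O(1)$. In Sections III C–IV, estimates for a given spectrum are made on $\mathcal G$, with constants depending on $L$.

### B. Monotonicity

**Lemma 1.** The function $\chi_{\rm sp}(\beta)$ is nondecreasing. For every $k\ge2$,
$$\sqrt{kS(b)}\ \ge\ \sum_{j\le k}m_j(b)\ \ge\ b-{\sum_{j>k}}'\frac1{\xi_j-\xi_2}.\tag{6}$$

*Proof.* Let $P_k=N^{-1}\sum_{j\le k}u_j^2$. Under the uniform measure the ratios $P_k/P_{k+1}$ are independent, and each $P_k$ is a product of them. Up to a constant,
$$H=\frac N2\sum_k(\lambda_k-\lambda_{k+1})P_k.$$
Its mixed derivatives in the ratios are nonnegative, so the FKG inequality gives $\operatorname{Cov}(P_k,P_l)\ge0$. Hence every $\langle P_k\rangle_{\rm sp}$ increases with $\beta$ and with each gap. Exchanging two coordinates shows that $G_1\ge G_2\ge\cdots$. The vector $(G_j)$ thus increases with $\beta$ in the majorization order, which proves the first claim.

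For (6), lower $\lambda_1$ to $\lambda_2$, which decreases $\langle P_k\rangle_{\rm sp}$. The $y_j$ with $j\ge3$ are then independent Gaussians of variances $1/(\xi_j-\xi_2)$, conditioned on $\sum_{j\ge3}y_j^2\le N^{1/3}+b$. This conditioning decreases every second moment. The first inequality in (6) is Cauchy–Schwarz. ∎

### C. The saddle point

Let $w>\lambda_1$ solve $\sum_j(w-\lambda_j)^{-1}=\beta N$, and put
$$a_j=\frac1{\beta(w-\lambda_j)},\qquad \tau_p=\frac1N\sum_ja_j^p.$$
The spherical Gibbs measure is the product $\gamma$ of the laws $\mathrm N(0,a_j)$, conditioned on $|u|^2=N=\sum a_j$. Introduce the scales
$$\epsilon=\max(1-\beta,N^{-1/3}),\qquad n=N\epsilon^3,\qquad \mu=\max(1,b).$$

Suppose first that $\beta\ge c$ and $n$ is large. The semicircle resolvent equals $\beta$ at $w_0=\beta+\beta^{-1}$, where its slope is of order $1/\epsilon$. By (5), $w-w_0=O(n^{-5/6}\epsilon^2)$. With relative errors $O(n^{-5/6})$,
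$$\tau_2\simeq\frac1{1-v},\qquad \tau_3\simeq\frac1{(1-v)^3},\qquad \tau_4\simeq\frac{1+v}{(1-v)^5}.\tag{7}$$

If $b\ge-C$, then $z=N^{2/3}(w-\lambda_1)$ is bounded, because it decreases with $\beta$. The saddle equation
$$b=\frac1z+\Xi-\sum_{j\ge2}\frac z{d_j(d_j+z)}$$
then gives $1/z=b+O(1)$. For $\beta\le1/2$ we have $w\ge2.4$, so all the $a_j$ are comparable to one. Altogether, for $0\le\beta\le1+N^{-1/4}$,
$$a_1\asymp\mu\epsilon^{-2},\qquad a_j\asymp\big(\epsilon^2+(j/N)^{2/3}\big)^{-1}\quad(j\ge2).\tag{8}$$

**Lemma 2.** For any spectra and temperatures with $a_1^2/\sum a_j^2\to0$, we have $G_j/a_j\to1$ uniformly in $j$, and
$$N\chi_{\rm sp}=N\tau_2+\frac{4\tau_3^2}{\tau_2^2}-\frac{4\tau_4}{\tau_2}+o(a_1^2).\tag{9}$$
The first assertion also holds at $N=\infty$, with $G_j$ replaced by $m_j(b)$ and $a_j$ by $(x+\xi_j)^{-1}$, where $x>-\xi_1$ solves $\sum'(x+\xi_j)^{-1}=b$.

*Proof.* Move the contour in (1) through the saddle. Then $G_j=a_j\,\mathsf A[(1+a_j\zeta)^{-1}]$, where $\mathsf A$ is the normalized integral over $\zeta\in i\mathbb R$ with weight $\prod_je^{a_j\zeta/2}(1+a_j\zeta)^{-1/2}$.

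Let $\Sigma=\sum a_j^2$. The modulus of the weight is at most $(1+a_1^2|\zeta|^2)^{-\Sigma/(4a_1^2)}$. On the scale $\Sigma^{-1/2}$ the weight tends to $e^{\Sigma\zeta^2/4}$. Dominated convergence gives the first assertion. It also gives $\mathsf A[\zeta^2]\sim-2/\Sigma$ and
$$G_j=a_j-a_j^2\mathsf A[\zeta]+a_j^3\mathsf A[\zeta^2]+O(a_j^4\Sigma^{-3/2}).$$
The identity $\sum G_j=\sum a_j$ determines $\mathsf A[\zeta]$. We obtain
$$G_j-a_j=\frac{2a_j^2}\Sigma\Big(\frac{\tau_3}{\tau_2}-a_j+o(a_1)\Big),$$
and (9) follows. ∎

### D. The paramagnetic phase

Let $\beta\ge c$ and $n\to\infty$. Write $h_w(\lambda)=(w-\lambda)^{-1}$, with $w$ now a free variable, and
$$\mathcal Y(w)=\sum_jh_w(\lambda_j)-N\int h_w\,d\rho_{\rm sc}.$$
The saddle is displaced from $w_0$ by $\mathcal Y(w_0)/(\beta^2N\tau_2)$, with relative error $O(n^{-5/6})$. Inserting this and (7) into (9) gives
$$N(\chi_{\rm sp}-\chi_0)=\mathcal L-\frac{4v}{(1-v)^4}+o(\epsilon^{-4}).\tag{10}$$
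Here $\mathcal L=\mathcal D\mathcal Y(w_0)$, with $\mathcal D=-\beta^{-2}\partial_w-2\chi_0^2/\beta$. Equivalently, $\mathcal L=\sum_jF(\lambda_j)-N\int F\,d\rho_{\rm sc}$, where
$$F(\lambda)=\frac1{(1+v-\beta\lambda)^2}-\frac{2\chi_0^2}{1+v-\beta\lambda},\qquad F(2\cos\theta)=\chi_0^2\sum_{k\in\mathbb Z}(|k|-1)\beta^{|k|}e^{ik\theta}.\tag{11}$$

We prove a central limit theorem for $\mathcal L$ by Johansson's method [15]. Put $h_j=h_w(\lambda_j)$. Integration by parts in the eigenvalue density gives the loop equation
$$\mathbb E\Big[\Phi\Big(\mathcal Y^2-N\sqrt{w^2-4}\,\mathcal Y+\sum_jh_j^2\Big)\Big]=-2\,\mathbb E\sum_jh_j\,\partial_{\lambda_j}\Phi.\tag{12}$$
Take $\Phi=\vartheta(\lambda_1)e^{it\epsilon^4\mathcal L}$. The smooth cutoff $\vartheta$ equals one below $2+(w_0-2)/4$ and zero above $2+(w_0-2)/2$. It equals one with probability tending to one.

Divide (12) by $N\sqrt{w^2-4}$ and apply $\epsilon^4\mathcal D$ at $w_0$. Drop the term $\mathcal Y^2$ and the derivative of $\vartheta$, and replace the remaining sums by semicircle integrals. By (5), for bounded $t$ the total error is $O(\mathbb E(A+n^{1/6})^2/n)=o(1)$. Thus $\varphi(t)=\mathbb E\Phi$ satisfies
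$$\varphi'(t)=(i\epsilon^4e_F-t\epsilon^8v_F)\varphi(t)+o(1),$$
where, at $w=w_0$,
$$e_F=\mathcal D\frac{\int h_w^2\,d\rho_{\rm sc}}{\sqrt{w^2-4}},\qquad v_F=\mathcal D\frac{2\int h_wF'\,d\rho_{\rm sc}}{\sqrt{w^2-4}}.$$

These coefficients depend only on $\beta$, so they equal the classical GOE mean and variance [15]. In that theorem the modes $2\cos k\theta$, $k\ge1$, are independent, with variance $2k$ and mean $1$ or $0$ for even or odd $k$. From (11),
$$e_F=\frac{v(1+v)}{(1-v)^4},\qquad v_F=2\chi_0^4\sum_{k\ge1}k(k-1)^2v^k=\frac{4v^2(1+2v)}{(1-v)^8}.\tag{13}$$
Solving the equation for $\varphi$ gives $(\mathcal L-e_F)/\sqrt{v_F}\Rightarrow\mathrm N(0,1)$.

The simple pole in (11) comes from the displacement of the saddle. With the double pole alone, as in [1], the same computation gives a variance three times too large as $\beta\to1$.

### E. The critical window and the glass side

On $\operatorname{Re}z=1$ and for bounded $b$, we have $|\mathcal W_b(z)|\le C|z|^{-2}$ uniformly in $N$. The denominator in (1) is bounded away from zero. Indeed, it is a constant times the value of $\mathcal W_b$ at the saddle times the density of $\sum y_j^2$ under $\gamma$ at its mean. That density is bounded below in (16).

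Hence $m_j\le C/(1+d_j)$. By dominated convergence, the finite-$N$ function $S$ converges in law to the limiting one, uniformly on compact sets. Lemma 1 passes to the limit. At $N=\infty$ the product in $\mathcal W_b$ decays as $e^{-c|z|^{3/2}}$, so $S$ is real analytic.

For large $b$, eliminate $y_1$. With independent standard Gaussians $g_j$,
$$m_1(b)=\frac{\mathbb E_g(\Delta-T)_+^{1/2}}{\mathbb E_g(\Delta-T)_+^{-1/2}},\qquad \Delta=b-\Xi,\qquad T=\sum_{j\ge2}\frac{g_j^2-1}{d_j},$$
where both integrands vanish for $T\ge\Delta$.

Suppose that $\Delta\to\infty$, that $\sum_{j\ge2}d_j^{-2}=O(1)$, and that $d_3\le\Delta^{O(1)}$. Then $T$ is centered, has exponential tails, and has density at most $d_3$. By Hölder's inequality, $|T|>\Delta/2$ contributes $O(e^{-c\Delta})$ to both expectations. Taylor expansion on the rest yields
$$m_1(b)=b-\Xi+O(1/\Delta).\tag{14}$$

Lemma 3 below gives $\sum_{j\ge2}m_j^2=o(b)$. Therefore, for $1\ll b\le N^{1/12}$,
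$$N^{-1/3}\chi_{\rm sp}=b^2-2b\,\Xi+o(b).\tag{15}$$
The same estimates give $S(+\infty)=\infty$, while (8) and Lemma 2 give $S(-\infty)=0$. Being nondecreasing, analytic and nonconstant, the limiting $S$ is strictly increasing.

## IV. From the sphere to Ising spins

In this section $0\le\beta\le1+N^{-1/4}$. The symbol $\lesssim$ allows a factor $C_\delta\mu^\delta$, for arbitrarily small $\delta>0$. The overlap scale and the small parameter of the comparison are
$$r=\frac{\mu}{\sqrt{N\epsilon}},\qquad \eta=Nr^4=\frac{\mu^4}{N\epsilon^2}.$$

### A. Spherical moments

For two replicas define
$$J=u^T\Lambda u',\qquad \bar H=H-\langle H\rangle_{\rm sp},\qquad f=u^TGu-\operatorname{Tr}G^2.$$

**Lemma 3.** In every $L^p$, $p<\infty$, of the spherical Gibbs measure,
$$u_j^2\lesssim a_j,\quad R\lesssim r,\quad J\lesssim Nr,\quad \bar H\lesssim\sqrt N,\quad f\lesssim\mu\sqrt{N\epsilon^{-5}},\quad N^2R^2-\operatorname{Tr}G^2\lesssim\frac{\mu N}\epsilon.$$
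The bound on $f$ holds for every $\sum c_j(u_j^2-G_j)$ with $|c_j|\lesssim a_j$. For $N^{-1/4}\le t\le1$, the probability of $|R|>Ct$ is at most $Ce^{-cNt^3}$.

*Proof.* Under $\gamma$, the variable $|u|^2$ is a sum of independent gamma variables. It is self-decomposable, hence unimodal [16]. Its kurtosis is bounded, so it puts mass at least $c$ on each side of its mean within $C$ standard deviations. Its density $p$ therefore satisfies
$$p(N)\ge c\Big(\sum a_j^2\Big)^{-1/2}\ge\frac c\mu\sqrt{\frac\epsilon N}.\tag{16}$$

Split the indices into three classes: $\{1\}$, the even indices, and the odd indices greater than one. The complement of each class contains at least $\max(3,cn)$ indices with $a_j\asymp\epsilon^{-2}$. By Fourier inversion, the sum of $u_j^2$ over that complement has density at most $C\epsilon^2/\sqrt n=C\sqrt{\epsilon/N}$. Thus the Gibbs marginal of each class has density at most $C\mu$ with respect to $\gamma$.

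Gaussian moment bounds, applied to each class with a large exponent, now give $u_j^2\lesssim a_j$ and
$$\sum c_j(u_j^2-a_j),\quad\sum c_ju_ju_j'\ \lesssim\ \Big(\sum c_j^2a_j^2\Big)^{1/2}.$$
By (8), $\sum_{j\ge2}a_j^2\asymp N/\epsilon$ and $\sum_{j\ge2}a_j^4\asymp N\epsilon^{-5}$. The spherical constraint gives
$$u_1^2-a_1=-\sum_{j\ge2}(u_j^2-a_j)\lesssim\sqrt{N/\epsilon}.$$
These estimates bound $R$, $J$ and $f$. They also give $N^2R^2-a_1^2\lesssim\mu N/\epsilon$, and $N^2R^2$ has mean $\operatorname{Tr}G^2$. For $\bar H$, use $2H=N\lambda_1-\sum(\lambda_1-\lambda_j)u_j^2$ and $(\lambda_1-\lambda_j)a_j\le C$.

For the tail put $k=\lfloor Nt^3\rfloor$. Then
$$N|R|\le\sum_{j\le k}a_j-\frac12\sum_{j>k}(u_j^2+u_j'^2-2a_j)+\Big|\sum_{j>k}u_ju_j'\Big|.$$
Here $\sum_{j\le k}a_j\le CNt$, $\max_{j>k}a_j\le Ct^{-2}$ and $\sum_{j>k}a_j^2\le CN/t$. Bernstein's inequality bounds the probability by $C\mu^2e^{-cNt^3}$. The factor $\mu^2$ is absorbed because $Nt^3\ge N^{1/4}$. ∎

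### B. The comparison

Let $X=Z/Z_{\rm sp}$. For a function $g(u)$ with values in a Euclidean space, set
$$\mathcal V(g)=X\langle g\rangle-\langle g\rangle_{\rm sp},\qquad k_g(u,u')=g(u)\cdot g(u').$$
Then $\mathbb E_O\mathcal V(g)=0$. As in [5,6], its variance reduces to a one-dimensional problem in the overlap.

Let $\rho(t)\propto(1-t^2)^{(N-3)/2}$ be the overlap density of two uniform points on the sphere. Using the Gamma function for nonintegers, define $\omega$ by
$$\rho(t)\,\omega(t)=\frac N2\,2^{-N}\binom N{N(1+t)/2}.$$
For $|t|\le1/2$, Stirling's formula gives
$$\log\omega(t)=\frac{Nt^4}6-t^2+\frac1{2N}+O(Nt^6+N^{-2}).\tag{17}$$
The first derivative of $\log(\rho\omega)$ is $O(N|t|)$, and the next two are $O(N)$.

Fix a small $r_0>0$. Take a smooth cutoff $\phi$ equal to one on $[-r_0,r_0]$ and supported in $[-2r_0,2r_0]$. By (17) and Lemma 3, on $|R|\le2r_0$ we have
$$\|\omega(R)\|_4\le C,\qquad \|\omega(R)-1\|_2\lesssim\eta.\tag{18}$$

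Larger overlaps are negligible for Ising spins too. Averaging over all of $W$ gives
$$\mathbb E\big[Z^2\langle1_{|R|>r_0}\rangle\big]\le\exp\big(N\beta^2/2-Nr_0^4/12+o(N)\big).$$
On $\mathcal G$, $N^{-1}\log Z_{\rm sp}\to\beta^2/4$ for $\beta<1$ [17]. By Lipschitz continuity this is uniform on our range. Apply Markov's inequality on a grid of mesh $1/N$ in $\beta$. After removing from $\mathcal G$ an event of vanishing probability,
$$\mathbb E_O\big[X^2\langle1_{|R|>r_0}\rangle\big]\le e^{-cN}\quad\text{for all }\beta\text{ in the range}.\tag{19}$$

A uniform pair with overlap $t$ can be written as
$$u,u'=\sqrt{\tfrac{1+t}2}\,e\pm\sqrt{\tfrac{1-t}2}\,e',$$
with $(e,e')$ a uniform orthogonal pair on the sphere. Let $\partial$ be the derivative in $t$ at fixed $e,e'$. Thus $\partial u=(u'-tu)/(2(1-t^2))$.

We say that $k(u,u')$ has *size* $\kappa\ge1$ if it is bounded by a power of $N$ and, on $|R|\le1/2$,
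$$\partial^ik\lesssim N^{i/2}\kappa\quad\text{in every }L^p,\qquad i=0,1,2,3.$$
Sizes multiply under products.

**Lemma 4.** If $k_g$ has size $\kappa$, then
$$\mathbb E_O\|\mathcal V(g)\|^2=\big\langle k_g\,(\omega(R)-1)\,\phi(R)\big\rangle_{\rm sp}+\mathcal E,\qquad |\mathcal E|\lesssim r^3\kappa.$$
In particular $\mathbb E_O\|\mathcal V(g)\|^2\lesssim\eta\kappa$.

*Proof.* Let $K(t)$ be the average of $k_ge^{\beta(H+H')}/Z_{\rm sp}^2$ over pairs with overlap $t$. Haar invariance gives
$$\mathbb E_O\|\mathcal V(g)\|^2=\frac2N\sum_t(\rho\omega K)(t)-\int\rho K,$$
where the sum runs over the Ising overlaps. By (19) and Lemma 3, inserting $\phi$ in both terms costs $O(e^{-cN})$. The Euler–Maclaurin formula replaces the sum by an integral with error at most $CN^{-3}\int|(\phi\rho\omega K)'''|$.

The exponent $H+H'$ is affine in $t$, with slope $O(|J|+N|t|)$. The error is therefore bounded by
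$$CN^{-3}\sum_{i=0}^3\Big\langle1_{|R|\le2r_0}\,\omega(R)\big(\sqrt N+N|R|+|J|\big)^{3-i}|\partial^ik_g|\Big\rangle_{\rm sp}\lesssim r^3\kappa.$$
The last assertion follows from (18) and $r^3\le\eta$. ∎

Now put $D=\mathcal V(uu^T-G)=X(O^TMO-G)$ and $Y=\mathcal V(f)=\operatorname{Tr}GD$. Using the Frobenius norm for $D$,
$$N(\chi-\chi_{\rm sp})=\frac{2Y}X+\frac{\|D\|^2}{X^2}.\tag{20}$$

**Lemma 5.** We have
$$\mathbb E_O(X-1)^2\lesssim\eta,\qquad \mathbb E_OY^2\lesssim\mu^6\epsilon^{-7},\qquad \mathbb E_O\|D\|^2\lesssim\mu^5\epsilon^{-3}.$$
The $\beta$-derivatives $\dot X,\dot Y,\dot D$ obey the same bounds multiplied by $N$.

*Proof.* For $i\ge1$ and any matrix $B$, $|\partial^i(u^TBu)|\le CN\|B\|_{\rm op}$. By Lemma 3, $\bar H$ has size $\sqrt N$ and $f$ has size $\mu\sqrt{N\epsilon^{-5}}$. The kernel of $uu^T-G$ is
$$k=N^2R^2-\operatorname{Tr}G^2-f(u)-f(u'),$$
and it has size $\mu N/\epsilon$. Lemma 4 gives the first three bounds.

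For the derivatives use $\partial_\beta\mathcal V(g)=\mathcal V(\bar Hg)+\mathcal V(\dot g)$. In the first term the size of the kernel gains a factor $N$. For the second, $|\dot G_j|=|\langle\bar Hu_j^2\rangle_{\rm sp}|\lesssim\sqrt Na_j$. Hence
$$\dot f=\sum_j\dot G_j(u_j^2-G_j)-\langle\bar Hf\rangle_{\rm sp}$$
has $\sqrt N$ times the size of $f$. Finally, $\mathcal V(\dot G)=(X-1)\dot G$ and $\|\dot G\|^2=\langle\bar H\bar H'k\rangle_{\rm sp}\lesssim\mu N^2/\epsilon$. ∎

### C. The correction at fixed temperature

When $\beta$ stays away from one, (20) is as large as the fluctuations. We show that it is then a deterministic shift.

**Lemma 6.** If $\beta$ tends to a point of $(0,1)$, then $N(\chi-\chi_{\rm sp})-2v/(1-v)^3\to0$ in probability.

*Proof.* Here $G_j\asymp1$ by Lemma 2, and $X\to1$ by Lemma 5. Set $V=\sqrt NR$ and $U=N^{-1/2}u^TG^{-1}u'$.

Under the spherical measure, the signs of the coordinates are independent and uniform given their moduli. The marginal bound in the proof of Lemma 3 gives a law of large numbers for the moduli. Conditionally on them, $(U,V)$ is therefore asymptotically Gaussian, with variances $1,\chi_0$ and covariance $1$. All moments are bounded. By (17),
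$$\omega(R)-1=\frac{V^4-6V^2+3}{6N}+O(N^{-2})\quad\text{in }L^2\text{ on }|R|\le2r_0.$$

The variables $f(u)$ and $f(u')$ are independent centered functions of the moduli. Lemma 4 thus gives $\mathbb E_OY^2\to0$. The kernel of $G^{-1/2}uu^TG^{-1/2}-1$ has size $N$ and equals $N(U^2-1)+O(\sqrt N)$ in every $L^p$. Lemma 4 and Gaussian integration by parts give
$$\mathbb E_O\|G^{-1/2}DG^{-1/2}\|^2\to\tfrac16\mathbb E\big[(U^2-1)(V^4-6V^2+3)\big]=2(\chi_0-1)=:c_0.\tag{21}$$

We now show that the constraint $M_{ii}=1$ accounts for all of (21). Put $\hat G=OGO^T$ and $Q=\operatorname{diag}(1-\hat G_{ii})$. Then
$$\operatorname{Tr}Q^2\to c_0,\qquad \operatorname{Tr}(Q\hat G)^2\to c_0,\qquad \operatorname{Tr}(Q\hat G^2)^2\to\chi_0^2c_0\tag{22}$$
in $L^2$. To see this, construct four rows of $O$ by Gram–Schmidt from Gaussian vectors. The corresponding centered entries of $\sqrt N\hat G$ and $\sqrt N\hat G^2$ converge, with all moments, to Gaussians that are independent for different pairs $\{i,j\}$. Also $N\mathbb E_OQ_{ii}^2\to c_0$. By exchangeability, the diagonal terms of $\sum_{ij}Q_{ii}Q_{jj}(\hat G^m)_{ij}^2$ give the stated limits. The second moment of the off-diagonal terms is
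$$N^4\,\mathbb E_O\big[Q_{11}Q_{22}Q_{33}Q_{44}(\hat G^m)_{12}^2(\hat G^m)_{34}^2\big]+O(1/N)\to0.$$

Let $E=\hat G^{-1/2}(M-\hat G)\hat G^{-1/2}$ and $E_0=\hat G^{1/2}Q\hat G^{1/2}$. Since $M_{ii}=1$, we have $\operatorname{Tr}EE_0=\operatorname{Tr}Q^2$. Thus
$$0\le\|E-E_0\|^2=\|E\|^2-c_0+o_{\mathbb P}(1).$$
By (21), the nonnegative variable $X^2\|E\|^2$ has mean tending to $c_0$. It is at least $c_0-o_{\mathbb P}(1)$, so it tends to $c_0$ in probability. Hence $\|E-E_0\|\to0$, and
$$\|M-\hat G\|^2=\|\hat GQ\hat G\|^2+o_{\mathbb P}(1)\to\chi_0^2c_0=\frac{2v}{(1-v)^3}.$$
Insert this into (20). ∎

### D. Proof of Theorem 1

By Lemma 5 and (20),
$$N(\chi-\chi_{\rm sp})=o_{\mathbb P}(\mu\epsilon^{-4})\quad\text{if }\mu^{4+\delta}\epsilon\to0\text{ for some }\delta>0.\tag{23}$$
With (15), this proves (c).

For (a), pass to a subsequence on which $\beta$ converges. Use (23) if the limit is one, and Lemma 6 otherwise. In both cases (10) gives
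$$N(\chi-\chi_0)=\mathcal L-\frac{2v(1+v)}{(1-v)^4}+o_{\mathbb P}(\epsilon^{-4}),$$
and (13) completes the proof. The resulting centering agrees with the expansion of the mean in [10].

Next let $\beta_1=1+\mu_1N^{-1/3}$, with $1\le\mu_1\le N^{1/30-c}$. The quantities $X-1$, $Y$ and $D$ vanish at $\beta=0$. Using $\sup\|D\|^2\le2\int\|D\|\,\|\dot D\|\,d\beta$ and its analogues, Lemma 5 gives
$$\mathbb E_O\sup_{\beta\le\beta_1}\Big[(X-1)^2+\frac{Y^2}{\mu_1^2N^{8/3}}+\frac{\|D\|^2}{\mu_1N^{4/3}}\Big]\le C_\delta\,\mu_1^{5+\delta}N^{-1/6}\to0.\tag{24}$$
Therefore
$$\sup_{\beta\le\beta_1}|\chi-\chi_{\rm sp}|=o_{\mathbb P}(\mu_1N^{1/3}).\tag{25}$$
With (2) and Section III E, this proves (b). ∎

### E. Proof of Theorem 2

By (25), $\beta_\ell$ lies between the passage times of the nondecreasing function $\chi_{\rm sp}$ through levels $\ell\pm o_{\mathbb P}(\mu_1N^{1/3})$, provided these times are below $\beta_1$.

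For (b), take $\mu_1$ to be a large constant and use the strict monotonicity of $S$. For (c), put $b_\ell=(N^{-1/3}\ell)^{1/2}$ and $\mu_1=2b_\ell$. At $b=b_\ell+x$ with $x$ bounded, (15) reads
$$\chi_{\rm sp}=\ell+2b_\ell N^{1/3}\big(x-\Xi+o(1)\big),$$
which proves the claim.

For (a), let $\beta_1$ be any sequence as in Theorem 1(a). Write $n_1=N(1-\beta_1)^3$, $\nu=\chi_0(\beta_1)^4/N$ and $\Gamma(\beta)=\chi_0(\beta_1)-\chi_0(\beta)$. We claim that
$$\max_{\beta\le\beta_1}\chi(\beta)=\chi(\beta_1)+o_{\mathbb P}(\nu).\tag{26}$$

The saddle equation gives $\dot\tau_2=\frac2\beta(\tau_3/\tau_2-\tau_2)$. By (7), this is $(1+o(1))\dot\chi_0$ on $[\beta_1/2,\beta_1]$. On this interval, (9) gives
$$\chi_{\rm sp}=\tau_2-4v\chi_0^4/N+o(\nu),$$
and the middle term has derivative $o(\dot\chi_0)$. Using Lemma 1 for smaller $\beta$, we obtain
$$\chi_{\rm sp}(\beta_1)-\chi_{\rm sp}(\beta)\ge c\,\Gamma(\beta)-o(\nu),\qquad \beta\le\beta_1.$$

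By Lemma 5,
$$N^{-1}\mathbb E_O\big(|\dot Y|+2\|D\|\|\dot D\|\big)\le Cn_1^{-1/2}\epsilon^{-2},$$
and $\int_\beta^{\beta_1}\epsilon^{-2}\asymp\Gamma(\beta)$. The expected total variations of $Y/N$ and $\|D\|^2/N$ on $\{\Gamma\le2^i\nu\}$ are thus $O(n_1^{-1/2}2^i\nu)$. Only $O(\log n_1)$ values of $i\ge0$ are needed to cover $[0,\beta_1]$.

Moreover, $\sup|X-1|\to0$ by (24), and both terms of (20) are $O_{\mathbb P}(N\nu)$ at $\beta_1$. It follows that $\chi-\chi_{\rm sp}$ differs from its value at $\beta_1$ by at most $o_{\mathbb P}(1)(\nu+\Gamma(\beta))$, uniformly in $\beta\le\beta_1$. This proves (26).

Finally choose $\beta_1$ so that $\chi_0(\beta_1)=\ell+x\ell^4/N$. Then $\beta_1^2=v_\ell+(x+o(1))\ell^2/N$. By (26) and Theorem 1(a), with $g$ a standard Gaussian,
$$\mathbb P(\beta_\ell\le\beta_1)=\mathbb P\big(x-v_\ell(1+v_\ell)+2v_\ell\sqrt{1+2v_\ell}\,g\ge0\big)+o(1).\qquad∎$$

## V. Tails of the limiting laws

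We now prove Theorem 3. Write $\Psi(x)=\sum'(x+\xi_j)^{-1}$, whose semicircle approximation at $N=\infty$ is $-\sqrt x$. In each argument $\delta>0$ is small and is sent to zero after $t\to\infty$.

### A. The left tail: one detached eigenvalue

The event $B_s<-t$ is the event $S(-t)>s$. By (4), for any $\delta'>0$ the event $A>\delta't^3$ has probability smaller than every $e^{-Ct^3}$. We exclude it, taking $\delta'$ small in terms of $\delta$.

Suppose that $\xi_1\ge-(1-2\delta)t^2$. By (5), the solution of $\Psi(x)=-t$ lies in $[(1-\delta)t^2,2t^2]$. There $\sum(x+\xi_j)^{-2}\asymp1/t$, and the largest term is $O(t^{-4})$. Lemma 2 gives $S(-t)=O(1/t)<s$. With (R1), this proves the upper bound.

Conversely, suppose that $-4t^2\le\xi_1\le-(1+\delta)^2t^2$ and $\xi_2\ge-0.8\,t^2$. Since $\frac43(0.8)^{3/2}>\frac23$, facts (R1) and (R2) show that this event has probability $\exp(-(\frac23(1+\delta)^3+o(1))t^3)$. Applying (5) with the first point removed gives
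$$\Xi\le-(1+\delta/2)t,\qquad \sum_{j\ge2}d_j^{-2}=O(1/t).$$
Also $d_3=O(t^2)$ by (4). By (14), $m_1(-t)\ge\delta t/3$, so $S(-t)>s$. This proves the lower bound.

### B. The right tail: lower bound

Work at finite $N$, with $\mathbb P(\mathcal G)\ge1/2$. For fixed $k\ge2$ and $\theta\in(0,1)$, compress the first $k$ points by the injective map
$$\xi_j\mapsto\xi_1+\theta d_j,\qquad 2\le j\le k.$$
The eigenvalue density is proportional to
$$\prod_{i<j}|\xi_i-\xi_j|\prod_j\exp\big(N^{1/3}\xi_j-N^{-1/3}\xi_j^2/4\big).$$
The Jacobian and the interactions among the first $k$ points contribute $\theta^{(k-1)(k+2)/2}$.

Each point moves left by $O(k^{2/3})$. Per unit displacement, the logarithm of the remaining factors changes by at least $\sum'_{i>k}d_i^{-1}-o(1)\ge-Ck^{1/3}$. For large $N$, the image of $\mathcal G$ therefore has probability at least
$$\theta^{(k-1)(k+2)/2}e^{-Ck^2}.\tag{27}$$

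For $k=2$, we have $\Xi\ge c/\theta-C$ on the image. Letting $N\to\infty$ proves $\mathbb P(\Xi>t)\ge ct^{-2}$.

Now take $k=\lceil(1+\delta)t^2/s\rceil$ and $\theta=t^{-1/3-\delta}$. On the image, the first $k$ points span a length $O(t^{1-\delta})$. For $0\le z\le k^{2/3}$ we have $\sum'_{j>k}(z+d_j)^{-1}=O(k^{1/3})$. The saddle at $b=t$ is thus $z\sim k/t$. Lemma 2 gives
$$S(t)\sim t^2/k\to s/(1+\delta).$$
Letting $N\to\infty$ in (27), we obtain
$$\log\mathbb P(B_s>t)\ge-\big(1+O(\delta)+o(1)\big)\frac{t^4\log t}{6s^2}.$$

### C. The right tail: upper bound

We first show that, for $y\ge1$,
$$\mathbb P\big(|\Psi(iy)|>C\sqrt y\big)\le e^{-y^3}.\tag{28}$$
We take high moments in the loop equation, an idea from [18]. At finite $N\gg y^3$, put
$$x=iy,\qquad \psi=\Psi(x)-\tfrac12N^{-1/3}x,\qquad P=\psi^2-x-\tfrac14N^{-2/3}x^2.$$
At $w=2+N^{-2/3}x$, equation (12) becomes
$$\mathbb E\Big[\Phi\Big(P+\sum_j(x+\xi_j)^{-2}\Big)\Big]=2\,\mathbb E\sum_j\frac{\partial_{\xi_j}\Phi}{x+\xi_j}.$$
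Let $P_*=|P|+y$. Then $|\psi|\le C\sqrt{P_*}$, and taking imaginary parts gives $\sum|x+\xi_j|^{-2}\le C\sqrt{P_*}/y$. Choose $\Phi=P^{q-1}\bar P^q$ with $q=\lceil y^3\rceil$. This gives
$$\mathbb E|P|^{2q}\le C\,\mathbb E\big[|P|^{2q-2}\big(P_*^{3/2}/y+yP_*\big)\big].$$
Hölder's inequality yields $\|P\|_{2q}\le Cy$. Markov's inequality and $N\to\infty$ prove (28).

Now set
$$y=t^{4/3+\delta},\qquad l=t^{1+2\delta},\qquad k=\lfloor(1-\delta)t^2/s\rfloor.$$
Outside an event of probability $\exp(-ct^{4+\delta})$, we have
$$|\Psi(iy)|\le C\sqrt y,\qquad \xi_2\le y/2,\qquad \mathcal N(-y)<k.$$
These follow from (28), (R1) and (3). For the last, we use that a determinantal count of mean $m$ is at least $k$ with probability at most $m^k$.

The imaginary part of $\Psi(iy)$ gives $\sum y/(\xi_j^2+y^2)\le C\sqrt y$, and hence $\mathcal N(y)\le Cy^{3/2}$. For $\xi>y$,
$$\frac1{\xi-\xi_2}\le\frac{\xi+Cy}{\xi^2+y^2}.$$
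Each point below $y$ contributes at most $1/y$ in modulus to $\Psi(iy)$. Therefore
$${\sum_{\xi_j>\xi_2+l}}'\ \frac1{\xi_j-\xi_2}\le C\sqrt y+\frac{Cy^{3/2}}l=o(t).$$
If $S(t)\le s$, inequality (6) forces $\mathcal N(\xi_2+l)\ge(1-o(1))t^2/s$. So $[\xi_2,\xi_2+l]$ contains at least $k$ points, and it lies in $[-2y,y]$. It is then contained in one of $O(y/l)$ deterministic intervals $I$ of length $2l$.

It remains to bound the probability of such a cluster. Take a complex disc of radius $\varrho=t^{4/3-\delta}$ about the center of $I$. By the standard Airy asymptotics, the reflected Airy kernel $\mathcal K$ is at most $e^{C\varrho\sqrt y}\le e^{Ct^2}$ when both arguments lie in this disc.

Taking divided differences in the rows and columns of $\det[\mathcal K(x_i,x_j)]_{i,j\le k}$ extracts the squared Vandermonde determinant. By Cauchy's formula, the remaining $(i,j)$ entry is at most $e^{Ct^2}(2/\varrho)^{i+j-2}$. Hence
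$$\mathbb P_2(\#I\ge k)\le\frac1{k!}\int_{I^k}\det[\mathcal K(x_i,x_j)]\,dx\le(Cl/\varrho)^{k(k-1)}e^{Ct^4}.$$
Since $l/\varrho=t^{-1/3+3\delta}$, inequality (3) and a union bound give
$$\log\mathbb P(B_s>t)\le-\big(1-O(\delta)-o(1)\big)\frac{t^4\log t}{6s^2}.\qquad∎$$

## VI. Conclusions

For Gaussian couplings in zero field, the law of the pseudo-critical temperature depends on the level used to define it. It is Gaussian below the critical scale $N^{1/3}$, it is $B_s$ on that scale, and it is the heavy-tailed $\Xi$ above it, up to $N^{2/5-c}$. The two tails of $B_s$ have different causes. A sample reaches the level early when one eigenvalue detaches from the edge, and late when about $t^2/s$ eigenvalues crowd together.

We do not claim that the limits $\beta-1\le N^{-1/4-c}$ and $\ell\le N^{2/5-c}$ are optimal. We have not treated non-Gaussian couplings, the finite-$N$ large deviation function sought in [1], or the different pseudo-critical temperature defined in [2] through the TAP Hessian.

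## Appendix: The counting estimate

For the GUE, $\mathcal N(x)$ is a sum of independent Bernoulli variables. Its mean is within a constant of $\bar{\mathcal N}(x)$ [19], and its variance is at most $C\log(2+x_+)$ [20]. Thus, for every real $\theta$,
$$\mathbb Ee^{\theta(\mathcal N(x)-\bar{\mathcal N}(x))}\le C_\theta(2+x_+)^{C_\theta}.$$

By (R2), the counts of two independent GOE matrices of sizes $N$ and $N+1$ add up to twice a GUE count, up to one. By interlacing, these two counts can also be coupled to differ by at most one. So the same bound holds for the GOE.

By monotonicity it suffices to check (4), up to a constant, at the points $x_j\asymp j^{2/3}$ where $\bar{\mathcal N}(x_j)=j$. For $\theta>0$ this gives
$$\mathbb Ee^{\theta A}\le C_\theta\sum_{j\ge0}(2+x_j)^{C_\theta}e^{-\theta x_j^{1/4}}<\infty,$$
uniformly in $N$. Fatou's lemma covers $N=\infty$.
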